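# Replication in Rank-Constrained Diffusion Models: A Sharp Lower Bound and a Threshold at Half the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** George and Macris proposed a rank constraint on the nonlinear part of a score network as a safeguard against memorization, and computed its effect on the loss at a fixed noise level. We determine how much protection the constraint gives to generated samples. Let the encoder be fitted exactly, and let its output subspace, of dimension $r=\rho d$, vary with time. We prove that a sample stopped at noise variance $h$ has mean squared distance at least $n^{-2/d}v_\rho$ per coordinate from any $n$ points, where

$$v_\rho=\frac{h^{2\rho}-h}{(1-2\rho)(1-h)}.$$

For every training set, we construct rank-$r$ scores that match this bound up to a factor bounded uniformly in $h$. In high dimension the factor tends to one if $n$ is subexponential and the samples have nearly equal norms. Replication at the scale of the noise is therefore possible exactly when $r>d/2$. For Gaussian data and ranks above the dimension of the training span, we also compute the limiting distance for exact minimizers of the loss. Training independently at each noise level turns out to be the worst case.

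## 1 Introduction

Diffusion models can reproduce their training data (Carlini et al., 2023). The unconstrained minimizer of the empirical denoising loss always does so (Pidstrigach, 2022), so protection must come from the architecture or from training.

George and Macris (2026) study a simple architectural restriction. Their score is a linear skip connection plus a nonlinear correction with values in an $r$-dimensional subspace, learned separately at each diffusion time. They derive its training and test errors in a random-feature model. For data spanning $D$ of $d$ dimensions, they identify $r=d-D$ as a reference rank. They leave open what this implies for replication by the complete reverse process.

We answer this question when rank is the only restriction on the model. One might expect $d-r$ coordinates of a sample to remain pure noise. This is true if the subspace is fixed, but a moving subspace can denoise every direction in turn. What remains constrained is the rate at which the sampler contracts volume. We turn this observation into a lower bound on the distance to the training set, and prove that the bound is sharp.

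### 1.1 Main Findings

Table 1 evaluates our formulas at the main diffusion time used by George and Macris.

| $r/d$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| Lower bound for a fixed subspace | $0.75$ | $0.50$ | $0.25$ | $0$ |
| Exact optimum for a moving subspace | $0.247$ | $0.079$ | $0.035$ | $0.020$ |
| Order of the optimum as $h\to0$ | $h^{1/2}$ | $h\log(1/h)$ | $h$ | $h$ |

*Table 1: Limiting squared distance per coordinate to the rescaled training set, at $t=0.01$.*

- Rank gives a finite-dimensional guarantee. The generated law is no more concentrated than a Gaussian of variance $v_{r/d}$, whatever the data and the subspaces (Theorem 1).

- The guarantee is sharp. Cycling through coordinate subspaces produces one rescaled training sample, Gaussian noise of exactly this variance, and a remainder with a dimension-free bound (Theorem 2).

- The threshold for replication at the noise scale is $r=d/2$ for every training set. It depends on neither the sample size nor the data dimension (Corollary 3).

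- Exact minimizers of the loss can stay far from the training set or converge to it, depending only on how ties are broken. Independent wide random features break ties in the worst way (Theorem 5 and Proposition 6).

## 2 Related Works

**Memorization and the reverse process.** Collapse under the full empirical score is analyzed by Pidstrigach (2022), Biroli et al. (2024), and Baptista et al. (2025). Liao (2026) studies whether it survives singular score errors that obey a prescribed bound along the trajectory. Latourelle-Vigeant et al. (2026) identify the law generated by kernel scores in the proportional regime. We ask for the optimal distance under a rank constraint, which discards a fixed fraction of the empirical correction.

**Rank constraints and bottlenecks.** The closest work is George and Macris (2026). Zheng et al. (2025) bound the loss of narrow diffusion networks from below. Levine and Weiss (2026) note that a bottleneck denoiser without a skip connection confines samples to a low-dimensional set. Baptista et al. (2024) reduce dimension using the score relative to a Gaussian, and Karimian et al. (2026) bound the number of directions a truncated sampler needs for accuracy. Urfin et al. (2026) control memorization by truncating a kernel Gram matrix. To our knowledge, no earlier work gives matching bounds on replication in terms of output rank.

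**Symmetrization and stochastic localization.** Our lower bound adapts the classical comparison of parabolic equations by symmetrization (Alvino et al., 1990); see Hess-Childs et al. (2025) for divergence-free drifts. Replacing fast switching by its average is the chattering principle of control theory (Warga, 1972). For one training point, our averaged process is the generalized Brownian bridge studied by Mansuy (2004). Tracking posterior weights by Itô's formula comes from stochastic localization (Eldan, 2013). The new difficulty is that, at reduced rank, these weights are not martingales. Lemma 8 shows that they localize nonetheless.

## 3 Preliminaries

### 3.1 Diffusion Models

Fix training samples $x_1,\dots,x_n\in\mathbb R^d$. Put $a_t=e^{-t}$ and $h_t=1-a_t^2$, dropping the subscript when $t$ is fixed. Write the score as $s_t(y)=-y+f_t(y)$, and call $f_t$ the *correction*.

Let $y=ax+\sqrt h\,z$, where $x$ is uniform on the training set and $z\sim\mathcal N(0,I_d)$ is independent. The training loss is

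$$\mathcal L_t(f)=\frac1d\,\mathbb E\|\sqrt h\,(f(y)-y)+z\|^2=\frac hd\,\mathbb E\Big\|f(y)-\frac ah(x-ay)\Big\|^2 .$$

Its unconstrained minimizer and the Jacobian of that minimizer are

$$\hat f_t(y)=\frac ah\big(\mathbb E[x\mid y]-ay\big),\qquad \nabla\hat f_t(y)=\frac{a^2}{h^2}\operatorname{Cov}(x\mid y)-\frac{a^2}{h}I_d. \tag{1}$$

The sampler starts at $Y_T\sim\mathcal N(0,I_d)$ and runs backward until a time $t>0$:

$$-\mathrm dY_\tau=\big(-Y_\tau+2f_\tau(Y_\tau)\big)\,\mathrm d\tau+\sqrt2\,\mathrm d\tilde B_\tau. \tag{2}$$

We measure its output by the *replication distance*

$$\mathcal R_t(f)=\inf_{c\in\mathbb R}\ \frac1d\,\mathbb E\min_{i\le n}\|Y_t-cx_i\|^2 .$$

Here the expectation is over the sampler only. The scalar $c$ ensures that a rescaled copy counts as a copy. For comparison, a noisy training sample $ax_i+\sqrt h\,z$ has distance at most $h$.

### 3.2 Score Model: Rank Constraint with a Fitted Encoder

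A correction has *output rank* at most $r$ if its values lie in an $r$-dimensional subspace. Let $P$ be the orthogonal projection onto that subspace. Among all corrections with values there, the loss is minimized by $P\hat f_t$, and

$$\mathcal L_t(P\hat f_t)=\mathcal L_t(0)-\frac hd\operatorname{tr}(PM_t),\qquad M_t=\mathbb E\big[\hat f_t(y)\hat f_t(y)^T\big]. \tag{3}$$

A *fitted score of rank $r$* has corrections $f_\tau=P_\tau\hat f_\tau$, where $\tau\mapsto P_\tau$ is a measurable family of rank-$r$ orthogonal projections. The projections may depend on the training set. By (3), exact rank-constrained minimizers are obtained by projecting onto $r$ leading eigenvectors of $M_\tau$.

We write $\mathcal R_t^\star(r)$ for the infimum of $\mathcal R_t$ over all starting times $T$ and all fitted scores of rank $r$.

## 4 Theoretical Study

For $\rho\ge0$, define

$$v_\rho(t)=\frac{h^{2\rho}-h}{(1-2\rho)(1-h)},\qquad v_{1/2}(t)=\frac{h\log(1/h)}{1-h}.$$

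Thus $v_0=1$ and $v_1=h$. Our lower bound needs only the following property.

**Assumption 1** (Divergence bound). The correction $f_\tau(y)$ is jointly measurable and $C^1$ in $y$. Both $f_\tau(0)$ and $\nabla f_\tau(y)$ are bounded on $[t,T]\times\mathbb R^d$, and on this set

$$\operatorname{div}f_\tau(y)\ge-\rho\,d\,a_\tau^2/h_\tau .$$

By (1), every fitted score of rank $r$ satisfies this with $\rho=r/d$. The inequality also holds in two other settings.

- Suppose that $\nabla f_\tau$ has rank at most $r$ and that the denoiser $a_\tau y+(h_\tau/a_\tau)f_\tau(y)$ is a monotone map. Taking the trace over the range of $\nabla f_\tau$ again gives $\rho=r/d$. This allows nonlinear decoders.
- A network $A\tanh(Wy+b)$ with $\operatorname{rank}A\le r$ has divergence at least $-\sum_j|(WA)_{jj}|\ge-r\|WA\|_{\mathrm{op}}$. A valid $\rho$ can therefore be read from its weights.

**Theorem 1** (Lower bound). *Suppose Assumption 1 holds. Let $E\subset\mathbb R^d$ be a Borel set of finite volume, and let $E^*$ be the centered ball of the same volume. Then, with $g\sim\mathcal N(0,I_d)$,*

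$$\mathbb P(Y_t\in E)\le\mathbb P\big(\sqrt{v_\rho(t)}\,g\in E^*\big).$$

*In particular, for all $c\in\mathbb R$ and $\varepsilon>0$,*

$$\mathbb P\Big(\min_i\|Y_t-cx_i\|^2\le\varepsilon\Big)\le\mathbb P\big(n^{-2/d}v_\rho(t)\,\chi_d^2\le\varepsilon\big), \tag{4}$$

*and hence $\mathcal R_t(f)\ge n^{-2/d}v_\rho(t)$.*

*Proof sketch.* Split each small time step into a drift step and a noise step. The divergence bound limits the contraction of volume in the first. Riesz's rearrangement inequality preserves the comparison with a Gaussian in the second. The comparison variance solves a linear differential equation. Appendix A.2 gives the details. ∎

We next construct scores that attain the bound. Divide $[a_T^2,a_t^2]$ into equal cells. While $a_\tau^2$ lies in cell $j$, let $P_\tau$ project onto coordinates $j+1,\dots,j+r$ modulo $d$, in any fixed orthonormal basis. We call this the *cyclic score*. Set

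$$\mathsf H=\log n+\tfrac12\Big(\max_i\|x_i\|^2-\min_i\|x_i\|^2\Big),\qquad \kappa=24+6\min\Big\{\log\frac1h,\ \frac4{|1-2\rho|}\Big\}.$$

**Theorem 2** (Matching construction). *Fix any training set, $t>0$, and $1\le r\le d$, and put $\rho=r/d$. As the mesh tends to zero and $T\to\infty$, the output of the cyclic score converges in the 2-Wasserstein distance to*

$$\frac{1-h^\rho}{a}\,x_{i_\star}+\sqrt{v_\rho(t)}\,g+e,\qquad \mathbb E\|e\|^2\le\kappa\,\mathsf H\,v_\rho(t).$$

*Here $i_\star$ is a random index, $g\sim\mathcal N(0,I_d)$, and $i_\star,g,e$ may be dependent. Consequently,*

$$n^{-2/d}\ \le\ \frac{\mathcal R_t^\star(r)}{v_\rho(t)}\ \le\ \Big(1+\sqrt{\kappa\mathsf H/d}\Big)^2. \tag{5}$$

*When $\rho=1/2$, the ratio is also at most $1+\max_i\|x_i\|^2/(d\log(1/h))$.*

*Proof sketch.* Fast cycling replaces $P_\tau$ by $\rho I_d$. The output is then Gaussian noise plus a weighted time average of posterior means. We must show that this average is close to a single training sample. After multiplication by $h_\tau^{1-\rho}$, each normalized log posterior weight drifts downward at a rate at least proportional to the squared distance from its sample to the posterior mean. The final nearest neighbor cannot have lost much weight, so it was close to the posterior mean for most of the trajectory. Appendix A.3 makes this quantitative. ∎

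The theorem requires no separation or randomness of the training samples. The next statement follows directly from it and (4).

**Corollary 3** (Limiting distance and rank threshold).

1. *Fix $t>0$. If $d\to\infty$ with $r/d\to\psi_r$ and $\mathsf H=o(d)$, then $\mathcal R_t^\star(r)\to v_{\psi_r}(t)$.*
2. *Fix any training set. As $t\to0$,*

$$\mathcal R_t^\star(r)\asymp\begin{cases}h^{2r/d},&r<d/2,\\ h\log(1/h),&r=d/2,\\ h,&r>d/2.\end{cases}$$

*For $r\le d/2$ and any fixed $C$, the probability that $\min_i\|Y_t-cx_i\|^2\le Ch$ tends to zero as $t\to0$, uniformly over $c$ and over fitted scores of rank $r$.*

Part 1 covers both data models of George and Macris. For their spherical data, $\mathsf H=\log n$. For their Gaussian data, $\mathsf H=O(\sqrt{d\log d})$ with high probability.

The cyclic score does not optimize its subspaces. On whitened data this costs almost nothing. Write $\hat C=n^{-1}\sum_ix_ix_i^T$, and let $\|\cdot\|_*$ denote the nuclear norm.

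**Proposition 4** (Loss of the construction). *For every $t>0$ and $\lambda\in\mathbb R$, each fitted score of rank $r$ has loss within*

$$\frac{ha^2\|\hat C-\lambda I_d\|_*+2\log n}{d}$$

*of the rank-constrained minimum. For the training set $\{\pm\sqrt d\,e_j:j\le d\}$, each fitted score is an exact minimizer at all times.*

Thus Theorem 1 is asymptotically sharp even among exact minimizers. We now compute what exact minimizers do on Gaussian data. Let $S$ be the span of the training samples, with projection $\Pi_S$.

**Theorem 5** (Exact minimizers). *Let the $x_i$ be independent with law $\mathcal N(0,\operatorname{diag}(I_D,0))$. Let $d\to\infty$ with $(n,D,r)/d\to(\psi_n,\psi_D,\psi_r)$. Assume $\psi_n\ne\psi_D$ and*

$$0<\psi_k:=\min(\psi_n,\psi_D)<\psi_r\le1.$$

*Put $k=\min(n,D)$ and fix $0<t<T$. With probability tending to one, at every $\tau\in[t,T]$ the rank-constrained minimizers are exactly $(\Pi_S+P'_\tau)\hat f_\tau$, where $P'_\tau$ is any rank-$(r-k)$ projection in $S^\perp$. The following limits hold as $d\to\infty$, in probability, and then $T\to\infty$.*

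1. *If $P'_\tau$ is constant in time, then $\mathcal R_t\to\psi_rh+1-\psi_r$.*
2. *The infimum of $\mathcal R_t$ over all families $(P'_\tau)$ tends to*

$$\psi_kh+(1-\psi_k)\,v_{\rho'}(t),\qquad \rho'=\frac{\psi_r-\psi_k}{1-\psi_k}. \tag{6}$$

3. *Suppose $P'_\tau$ is drawn uniformly and independently on each cell of a time grid, and the mesh is first sent to zero. Then $\mathcal R_t$ also tends to (6).*

*Proof sketch.* The matrix $M_\tau$ is a multiple of the identity on $S^\perp$ and is strictly larger on $S$. The sampler therefore splits into the full empirical sampler on $S$ and a linear rank-constrained sampler on $S^\perp$. We apply the preceding bounds to each part; see Appendix A.4. ∎

The random-feature estimator of George and Macris minimizes $\mathcal L_\tau$ over corrections $A\tanh(W_\tau y/\sqrt d)$ with $\operatorname{rank}A\le r$, where $W_\tau\in\mathbb R^{p\times d}$ is standard Gaussian. These corrections are odd, so they cannot distinguish $x_i$ from $-x_i$. Theorem 5 also holds for the symmetrized training set $\{\pm x_i\}$, and its third case describes the wide limit of this estimator.

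**Proposition 6** (Wide random features). *Fix a training set whose symmetrization has the minimizers described in Theorem 5. Fix a finite grid in $[t,T]$, draw $W_\tau$ independently at its points, and break any ties in the estimator uniformly. As $p\to\infty$, the Euler sampler for this estimator converges in law to the Euler sampler for case 3 of Theorem 5 with training set $\{\pm x_i\}$.*

## 5 Discussion

**Low rank: $r\le d/2$.** The constraint excludes replication at the noise scale, but it only slows the approach to the training set. The cyclic score reaches squared distance $\varepsilon$ at $h\asymp\varepsilon^{d/(2r)}$ when $r<d/2$. The guarantee is therefore useful only together with a stopping time.

**High rank: $r>d/2$.** As $t\to0$, $v_{r/d}/h\to d/(2r-d)$. The guaranteed distance exceeds that of a noisy training sample by only a constant factor. Equation (11) explains the threshold. Along the averaged sampler, the log-likelihood ratio between noisy training data and pure noise has drift proportional to $r/d-1/2$.

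**Shared and moving subspaces.** If the output subspace is fixed, the component of $Y_t$ orthogonal to it is standard Gaussian. Comparing volumes in that complement gives $\mathcal R_t\ge(1-r/d)n^{-2/(d-r)}$ for any encoder. Now draw a uniformly random basis, and compare the cyclic score with the fitted score that always uses the first $r$ basis vectors. At each time both use a uniformly distributed projection, so their training and test errors have exactly the same law. Their outputs nevertheless differ as in Table 1. Fixed-time learning curves cannot determine replication, however precisely they are computed.

**The reference rank $d-D$.** For Gaussian data and $r\le d-D$, the population minimizers are $-(a^2/h)P'y$, with $P'$ a rank-$r$ projection in the normal space. Theorem 2 in that space, with the single point $0$, shows that their smallest mean squared normal coordinate is $v_{r/(d-D)}$. For $(d-D)/2<r\le d/2$, a population minimizer can therefore resolve the data subspace at the noise scale, while no fitted score can resolve a training sample.

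Empirical minimizers behave differently. If $n>D$ and $D<r<d-D$, which is within the generalization region of George and Macris, (6) tends to zero as $t\to0$. It has order $h$ exactly when $r>(d+D)/2$. This does not contradict their curves, which are computed at $p=2d$. It shows that rank alone does not make that region safe from replication.

## 6 Conclusion, Limitations, and Future Work

We determined the protection against replication that an output-rank constraint guarantees when the encoder is fitted exactly. It is governed by one explicit variance, has a threshold at half the ambient dimension, and is much weaker than the protection from sharing one subspace across time.

The matching constructions use unrestricted encoders and fine time grids. For finite-width networks, Theorem 1 gives a bound from the weights, which we do not claim is sharp. Theorem 5 does not cover $r\le\min(n,D)$, although Theorem 1 still applies there. We ran no experiments. The exact distance at proportional width, and the optimum for a fixed number of sampling steps, remain open.

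# Supplementary Materials

## A Proofs

Throughout, $a=a_t$ and $h=h_t$ refer to the stopping time.

### A.1 Change of Time

Set $u=a_\tau^2$, $\eta_u=1-u$, and $Z_u=a_\tau Y_\tau$. Sampling now runs forward from $u_0=a_T^2$ to $u_1=a^2$, and $\eta_{u_1}=h$. Equation (2) becomes

$$\mathrm dZ_u=b_u(Z_u)\,\mathrm du+\mathrm dB_u,\qquad b_u(\zeta)=a_\tau^{-1}f_\tau(\zeta/a_\tau),$$

where $B$ is a standard Brownian motion. Since $Z_{u_0}\sim\mathcal N(0,u_0I_d)$, we may start from $Z_0=0$ and set $b_u=0$ for $u<u_0$. The case $u_0=0$ is denoted $T=\infty$. Assumption 1 reads $\operatorname{div}b_u\ge-\rho d/\eta_u$.

Let $\pi$ be the probability vector with $\pi_i\propto e^{\|x_i\|^2/2}$. Then $\pi_i\ge e^{-\mathsf H}$. Expanding squares shows that the posterior weights and mean in (1) are

$$w_i\propto\pi_i\,e^{-\|\zeta-x_i\|^2/(2\eta_u)},\qquad m_u(\zeta)=\sum_iw_ix_i .$$

A fitted score therefore gives

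$$\mathrm dZ_u=K_u\,\beta_u(Z_u)\,\mathrm du+\mathrm dB_u,\qquad \beta_u(\zeta)=\frac{m_u(\zeta)-\zeta}{\eta_u}, \tag{7}$$

with $K_u=P_\tau$ for $u\ge u_0$ and $K_u=0$ before. On $[0,u_1]$, the field $\beta$ is continuous and uniformly Lipschitz in $\zeta$.

Finally, define

$$V_\rho^T=u_0\Big(\frac h{\eta_{u_0}}\Big)^{2\rho}+\int_{u_0}^{u_1}\Big(\frac h{\eta_u}\Big)^{2\rho}\mathrm du .$$

This is the value at $u_1$ of the solution of

$$V'(u)=1-2\rho V(u)/\eta_u,\qquad V(u_0)=u_0. \tag{8}$$

Direct integration gives $V_\rho^\infty=a^2v_\rho(t)$. Since $\eta_u$ is decreasing, $V_\rho^T\ge V_\rho^\infty$. Also, $V_\rho^T\to V_\rho^\infty$ as $T\to\infty$.

### A.2 Proof of Theorem 1

Write $X\preceq V$ if $\mathbb P(X\in E)\le\mathbb P(\sqrt V g\in E^*)$ for all Borel sets $E$ of finite volume. Let $\varphi_V$ be the density of $\mathcal N(0,VI_d)$.

**Step 1: Drift.** Let $\Psi$ be a diffeomorphism with $\det\nabla\Psi\ge\lambda^d>0$. Then $|\Psi^{-1}E|\le\lambda^{-d}|E|$. Thus $X\preceq V$ implies $\Psi(X)\preceq\lambda^2V$.

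**Step 2: Noise.** Suppose $X\preceq V$. Then $X$ has a density $q$. Let $q^*$ be its symmetric decreasing rearrangement.

Riesz's inequality states that $\iint f_1(y)f_2(y-x)f_3(x)\,\mathrm dx\,\mathrm dy$ does not decrease when three nonnegative functions are replaced by their symmetric decreasing rearrangements (Lieb and Loss, 2001, Theorem 3.7). For an independent standard Gaussian $g'$, it gives

$$\mathbb P(X+\sqrt\delta\,g'\in E)\le\int(\mathbf 1_{E^*}*\varphi_\delta)\,q^* .$$

The function $\mathbf 1_{E^*}*\varphi_\delta$ is radially nonincreasing, so it is a mixture of indicators of centered balls. For each such ball $\mathcal B$,

$$\int_{\mathcal B}q^*=\sup_{|E'|=|\mathcal B|}\int_{E'}q\le\int_{\mathcal B}\varphi_V .$$

We may therefore replace $q^*$ by $\varphi_V$ in the preceding bound. This proves $X+\sqrt\delta\,g'\preceq V+\delta$.

**Step 3: Iteration.** Divide $[u_0,u_1]$ into cells of length $\delta$. On the cell $[u,u+\delta]$, apply

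$$\Psi(\zeta)=\zeta+\int_u^{u+\delta}b_{u'}(\zeta)\,\mathrm du'$$

and then add the Brownian increment. The drift is uniformly Lipschitz with linear growth, so this Euler scheme converges to $Z_{u_1}$ in $L^2$. For small $\delta$, each $\Psi$ is a diffeomorphism, and uniformly in $\zeta$,

$$\det\nabla\Psi\ge1-\rho d\,\delta/\eta_u-O(\delta^2).$$

By Steps 1 and 2, one cell changes the comparison variance from $V$ to

$$\big(1-2\rho\delta/\eta_u+O(\delta^2)\big)V+\delta .$$

This recursion starts at $u_0$ and converges to the solution of (8). The comparison passes to the limit for open sets by the portmanteau theorem, and then for Borel sets by outer regularity. Hence

$$Z_{u_1}\preceq V_\rho^T. \tag{9}$$

Since $Y_t=Z_{u_1}/a$ and $V_\rho^T\ge a^2v_\rho(t)$, the first claim follows. A union of $n$ balls of radius $\sqrt\varepsilon$ has at most the volume of one ball of radius $n^{1/d}\sqrt\varepsilon$. This gives (4), and integrating over $\varepsilon$ gives the bound on $\mathcal R_t$. ∎

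### A.3 Proof of Theorem 2

#### A.3.1 Averaging

**Lemma 7.** *Let $K_u^{(j)}$ and $K_u$ be measurable matrix functions of operator norm at most one. Suppose that*

$$\sup_{u\le u_1}\Big\|\int_0^u\big(K_{u'}^{(j)}-K_{u'}\big)\,\mathrm du'\Big\|\to0 .$$

*Then the corresponding solutions of (7), driven by the same Brownian motion, satisfy $Z_{u_1}^{(j)}\to Z_{u_1}$ in $L^2$.*

*Proof.* Suppressing the integration variable,

$$Z_u^{(j)}-Z_u=\int_0^uK^{(j)}\big(\beta(Z^{(j)})-\beta(Z)\big)+\int_0^u\big(K^{(j)}-K\big)\beta(Z).$$

The path $u\mapsto\beta_u(Z_u)$ is continuous. Approximating it by step functions shows that the last integral tends to zero uniformly in $u$, almost surely. That integral is bounded by $2\sup_u\|\beta_u(Z_u)\|$, which is square integrable. Dominated convergence and Grönwall's inequality finish the proof. ∎

#### A.3.2 Localization on One Training Sample

**Lemma 8.** *Let $0<\rho\le1$ and $T\le\infty$. Let $Z$ solve (7) with $K_u=\rho I_d$ for $u\ge u_0$. Let $x_{i_\star}$ be a training sample nearest to $Z_{u_1}$. Then*

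$$Z_{u_1}=\big(1-(h/\eta_{u_0})^\rho\big)x_{i_\star}+G+\mathsf e,\qquad G\sim\mathcal N(0,V_\rho^TI_d),\qquad \mathbb E\|\mathsf e\|^2\le\kappa\,\mathsf H\,V_\rho^\infty .$$

*Proof.* Write $m_u=m_u(Z_u)$. We have

$$\mathrm d(\eta_u^{-\rho}Z_u)=\rho\,\eta_u^{-1-\rho}m_u\,\mathrm du+\eta_u^{-\rho}\,\mathrm dB_u .$$

Integration gives the stated decomposition, with

$$G=\Big(\frac h{\eta_{u_0}}\Big)^\rho Z_{u_0}+\int_{u_0}^{u_1}\Big(\frac h{\eta_u}\Big)^\rho\mathrm dB_u,\qquad \mathsf e=\rho h^\rho\int_{u_0}^{u_1}\eta_u^{-1-\rho}(m_u-x_{i_\star})\,\mathrm du .$$

The vector $G$ has the claimed law. It remains to bound $\mathsf e$.

**Step 1: Evolution of the weights.** Define

$$\ell_i=-\frac{\|Z_u-x_i\|^2}{2\eta_u},\qquad \Lambda=\log\sum_j\pi_je^{\ell_j},\qquad L_i=\ell_i-\Lambda=\log\frac{w_i}{\pi_i}.$$

At all times $L_i\le\mathsf H$. Since $\Lambda\le\max_i\ell_i$, we also have $L_{i_\star}(u_1)\ge0$.

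We now omit time subscripts. Apply Itô's formula and the identity

$$2\langle Z-x_i,Z-m\rangle=\|Z-x_i\|^2+\|Z-m\|^2-\|x_i-m\|^2 .$$

This gives

$$\mathrm d\ell_i=\Big[\frac{(1-\rho)\ell_i}{\eta}+\frac{\rho\|Z-m\|^2-\rho\|x_i-m\|^2}{2\eta^2}-\frac d{2\eta}\Big]\mathrm du+\frac{\langle x_i-Z,\mathrm dB\rangle}{\eta}. \tag{10}$$

Put $\sigma^2=\sum_jw_j\|x_j-m\|^2$. Then

$$\mathrm d\Lambda=\sum_jw_j\,\mathrm d\ell_j+\frac{\sigma^2}{2\eta^2}\,\mathrm du,\qquad \sum_jw_j\ell_j=-\frac{\|Z-m\|^2+\sigma^2}{2\eta}.$$

Substituting (10) yields

$$\mathrm d\Big(\Lambda+\frac d2\log\frac1\eta\Big)=\Big(\rho-\frac12\Big)\frac{\|Z-m\|^2}{\eta^2}\,\mathrm du+\frac{\langle m-Z,\mathrm dB\rangle}{\eta}. \tag{11}$$

Similarly, with $\bar L=\sum_jw_jL_j$,

$$\mathrm dL_i=\Big[\frac{(1-\rho)(L_i-\bar L)}{\eta}-\frac{\rho\|x_i-m\|^2+(1-\rho)\sigma^2}{2\eta^2}\Big]\mathrm du+\frac{\langle x_i-m,\mathrm dB\rangle}{\eta}.$$

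The quantity $\bar L$ is the relative entropy of $w$ with respect to $\pi$, so it is nonnegative. Multiplication by $\eta^{1-\rho}$ cancels the drift term linear in $L_i$. Since $\rho\le1$, we obtain

$$\mathrm d(\eta^{1-\rho}L_i)\le-\frac\rho2\,\eta^{-1-\rho}\|x_i-m\|^2\,\mathrm du+\eta^{-\rho}\langle x_i-m,\mathrm dB\rangle. \tag{12}$$

**Step 2: The final nearest neighbor.** Fix $u\in[u_0,u_1]$. For each deterministic index $i$, set

$$J_i(u)=\int_u^{u_1}\eta_{u'}^{-1-\rho}\|x_i-m_{u'}\|^2\,\mathrm du',\qquad N_i=\int_u^{u_1}\eta_{u'}^{-\rho}\langle x_i-m_{u'},\mathrm dB_{u'}\rangle .$$

The integrated form of (12) holds almost surely for all $i$ at once. We can therefore evaluate it at $i_\star$. The two bounds on $L_i$ give

$$\frac\rho2J_{i_\star}(u)\le\eta_u^{1-\rho}\,\mathsf H+N_{i_\star}. \tag{13}$$

The quadratic variation of $N_i$ is at most $\eta_u^{1-\rho}J_i(u)$. With $\theta=\rho\eta_u^{\rho-1}/2$, the exponential martingale inequality gives

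$$\mathbb E\exp\big(\theta\,[N_i-\rho J_i(u)/4]\big)\le1 .$$

Summing over $i$ and applying Jensen's inequality,

$$\mathbb E\max_i\big[N_i-\rho J_i(u)/4\big]\le\frac{\log n}{\theta}=\frac{2\eta_u^{1-\rho}\log n}{\rho}.$$

Combine this with (13), using $\log n\le\mathsf H$ and $\rho\le1$. The result is

$$\mathbb E\,J_{i_\star}(u)\le12\,\mathsf H\,\eta_u^{1-\rho}/\rho^2. \tag{14}$$

If we put $J_i(u)=J_i(u_0)$ for $u<u_0$, then (14) holds on all of $[0,u_1]$.

**Step 3: Summing over noise scales.** Let

$$U=h^\rho\int_0^{u_1}\eta_u^{-1/2-\rho}\,\mathrm du=\frac{h^\rho-h^{1/2}}{1/2-\rho},$$

with values at $\rho=1/2$ defined by continuity. By Cauchy–Schwarz,

$$\|\mathsf e\|^2\le\rho^2h^\rho U\int_{u_0}^{u_1}\eta_u^{-3/2-\rho}\|m_u-x_{i_\star}\|^2\,\mathrm du .$$

Since $\eta_u^{-1/2}=1+\frac12\int_0^u\eta_{u'}^{-3/2}\,\mathrm du'$, the last integral equals

$$J_{i_\star}(0)+\frac12\int_0^{u_1}\eta_u^{-3/2}J_{i_\star}(u)\,\mathrm du .$$

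Hence (14) gives $\mathbb E\|\mathsf e\|^2\le12\,\mathsf H\,(h^\rho U+U^2/2)$.

Finally, $V_\rho^\infty=U(h^\rho+h^{1/2})/2$. Therefore $h^\rho U\le2V_\rho^\infty$, and

$$\frac{U^2}{V_\rho^\infty}=\frac{2\tanh\big(\frac12(\frac12-\rho)\log\frac1h\big)}{\frac12-\rho}\le\min\Big\{\log\frac1h,\ \frac4{|1-2\rho|}\Big\}.$$

These two bounds give the constant $\kappa$. ∎

#### A.3.3 Recovering the Replication Distance

Any $d$ consecutive cyclic projections sum to $rI_d$. As the mesh and $u_0$ tend to zero, Lemma 7 therefore applies with $K_u=\rho I_d$ on $[0,u_1]$. Lemma 8 with $T=\infty$, divided by $a$, gives the asserted limit.

Taking $c=(1-h^\rho)/a$ and using the triangle inequality in $L^2$ proves the upper bound in (5). The lower bound is Theorem 1.

If $\rho=1/2$, the process in (11) is a square-integrable martingale. Its initial value is at least $-\max_i\|x_i\|^2/2$. Since $\min_i\|Z_{u_1}-x_i\|^2\le-2h\Lambda(u_1)$, we obtain

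$$\mathbb E\min_i\|Z_{u_1}-x_i\|^2\le h\max_i\|x_i\|^2+dh\log(1/h).$$

The choice $c=1/a$ gives the last claim. ∎

### A.4 Proofs of Proposition 4 and Theorem 5

The regression target is $\frac ah(x-ay)=ax-a^2z/\sqrt h$. Subtracting its expected conditional covariance from its second moment gives

$$M_t=\frac{a^4}hI_d+a^2\hat C-\frac{a^2}{h^2}\Sigma_t,\qquad \Sigma_t=\mathbb E\operatorname{Cov}(x\mid y). \tag{15}$$

**Proof of Proposition 4.** The mutual information between $x$ and $\sqrt\gamma\,x+z$ equals $\frac12\int_0^\gamma\operatorname{mmse}(\gamma')\,\mathrm d\gamma'$ (Guo et al., 2005). It is at most $\log n$, and the integrand is nonincreasing. Taking $\gamma=a^2/h$ gives $(a^2/h)\operatorname{tr}\Sigma_t\le2\log n$.

The difference of two rank-$r$ projections has trace zero and operator norm at most one. The bound now follows from (3) and (15).

For the set $\{\pm\sqrt d\,e_j\}$, the matrix $M_t$ commutes with all signed permutations. It is therefore a multiple of the identity, and (3) does not depend on $P$. ∎

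**Proof of Theorem 5.**

**Step 1: The minimizers.** Chi-squared tail bounds show that, with probability tending to one,

$$\max_i\big|\|x_i\|^2-D\big|=O(\sqrt{d\log d}),\qquad \min_{i\ne j}\|x_i\pm x_j\|^2\ge D .$$

The $k$-th singular value of a $D\times n$ standard Gaussian matrix is at least $|\sqrt n-\sqrt D|-\xi$ with probability at least $1-e^{-\xi^2/2}$ (Davidson and Szarek, 2001). Since $\psi_n\ne\psi_D$, we may also assume that $\dim S=k$ and $\hat C\succeq\lambda_0\Pi_S$ for a constant $\lambda_0>0$.

The nearest-neighbor estimate of $x$ from $y$ fails with probability at most $n\exp(-a_\tau^2D/(8h_\tau))$. Its squared error is at most $8D$. Thus $\operatorname{tr}\Sigma_\tau\to0$ uniformly on $[t,T]$.

Both $\hat C$ and $\Sigma_\tau$ vanish on $S^\perp$. By (15), for large $d$, the matrix $M_\tau-(a_\tau^4/h_\tau)I_d$ is positive definite on $S$ and zero on $S^\perp$. Equation (3) now identifies the minimizers. The same argument applies to $\{\pm x_i\}$, with $2n$ in place of $n$ in the union bound.

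**Step 2: The component in $S$.** The posterior mean lies in $S$ and depends only on $\Pi_S\zeta$. Equation (7) therefore decouples into equations for $Z^S$ and $Z^\perp$. Moreover,

$$\min_i\|Z-cx_i\|^2=\min_i\|Z^S-cx_i\|^2+\|Z^\perp\|^2 .$$

Apply (9) and Lemma 8 in $S$, with $\rho=1$. They give

$$k\,n^{-2/k}\,V_1^T\le\inf_c\,\mathbb E\min_i\|Z_{u_1}^S-cx_i\|^2\le\Big(\sqrt{kV_1^T}+\sqrt{\kappa\mathsf HV_1^\infty}\Big)^2 .$$

Since $\mathsf H=o(d)$, the contribution of this component to $\mathcal R_t$ tends to $\psi_kV_1^T/a^2$. As $T\to\infty$, this tends to $\psi_kh$.

**Step 3: The component in $S^\perp$.** Here the drift is $-P'_\tau Z^\perp/\eta_u$. If $P'_\tau$ is constant, $Z_{u_1}^\perp$ has variance $V_1^T$ in $r-k$ directions and variance $a^2$ in the other $d-r$. This proves part 1.

Put $\rho_d=(r-k)/(d-k)$. For any family $(P'_\tau)$, inequality (9) in $S^\perp$ gives

$$\mathbb E\|Z_{u_1}^\perp\|^2\ge(d-k)\,V_{\rho_d}^T .$$

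Uniform independent projections have mean $\rho_dI_{d-k}$. By Kolmogorov's maximal inequality, the hypothesis of Lemma 7 holds in probability as the mesh tends to zero. The limiting law of $Z_{u_1}^\perp$ is $\mathcal N(0,V_{\rho_d}^TI_{d-k})$, which attains the lower bound. Letting $d\to\infty$ and then $T\to\infty$ proves parts 2 and 3. ∎

### A.5 Proof of Proposition 6

Fix a grid time. Let $\mu$ be the noisy law of the symmetrized training set, and let $\hat f$ and $M$ refer to that set. An odd correction has the same loss on both training sets, and $\hat f$ is odd.

**Step 1: The features are complete.** Almost surely, an infinite sequence of Gaussian rows is dense in $\mathbb R^d$. An odd function in $L^2(\mu)$ that is orthogonal to all the features is then orthogonal to $\tanh\langle w,y\rangle$ for every $w$.

All odd Taylor coefficients of $\tanh$ are nonzero. Differentiating at $w=0$ shows that the function is orthogonal to all odd polynomials, and hence by symmetry to all polynomials. Polynomials are dense in $L^2(\mu)$, because $\mu$ has Gaussian tails. The function is therefore zero.

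It follows that the unconstrained least-squares fit $f^{(p)}$ converges to $\hat f$ in $L^2(\mu)$. Its second-moment matrix $M^{(p)}$ converges to $M$.

**Step 2: The selected subspace.** The rank-constrained estimator is $P^{(p)}f^{(p)}$, where $P^{(p)}$ projects onto $r$ leading eigenvectors of $M^{(p)}$ (George and Macris, 2026, Theorem 1). Every limit point of $P^{(p)}$ maximizes $\operatorname{tr}(PM)$, so it has the form $\Pi_S+P'$.

The law of $P^{(p)}$ is invariant under orthogonal maps that fix $S$ pointwise. Hence $P^{(p)}$ converges in law to $\Pi_S+P'$ with $P'$ uniform. These projections are independent across grid times.

**Step 3: The sampler.** Condition on the features, and compare the Euler chains with corrections $P^{(p)}f^{(p)}$ and $P^{(p)}\hat f$. Coupling their Gaussian transitions bounds their total variation distance by a finite sum of terms

$$\mathbb E\min\big\{1,\ C\|f^{(p)}(Y)-\hat f(Y)\|\big\},$$

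where $Y$ is a state of the second chain and $C$ depends only on the grid.

The laws of these states are tight and have bounded densities, uniformly over the projections. Since $\mu$ has a positive continuous density, $f^{(p)}\to\hat f$ in Lebesgue measure on bounded sets. Each term therefore tends to zero. The second chain depends continuously on its projections, so Step 2 completes the proof. ∎
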